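# Exact theory of causal softmax attention at extensive context length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Bayes-optimal learning curve of a softmax attention head whose context length is proportional to the token dimension $D$. The teacher has a full Gaussian $D\times D$ key–query matrix, and tokens are independent and uniform on the sphere. At every position we observe next tokens drawn from the teacher's attention, in number proportional to the visible context. For every strictly causal mask on $O(D)$ tokens, we prove that the mutual information and the Bayes error follow, as $D\to\infty$, from the unique solution of a state equation whose order parameter is a field on the mask. For a fixed number $P\ge2$ of sequences of length $N$, the limiting noiseless error vanishes exactly when $PN^2\ge 2D^2$. A single sequence needs $N\ge2D$, although counting equations suggests $\sqrt2D$. The theory also solves a first-order softmax language model with random embeddings and vocabulary proportional to $D$, learned from text generated by the teacher.

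---

*Introduction.*—
How much does a long context teach an attention layer? An and Huang [1] studied this question for linear attention with a diagonal weight matrix, trained at the last position only. They found that data load and context length combine into the threshold $PN=D$, and that an extensive context reduces learning to deterministic ridge shrinkage. They set aside the case of finitely many long sequences, where their state equation has to be modified.

With a full weight matrix and training at every position, this omitted case is where the transition occurs. A few sequences of length $N\propto D$ contain order $D^2$ attention scores, as many as there are weights. These scores are strongly dependent, because every token is reused as a key and as a query.

Exact theories of softmax attention with extensive-rank weights keep the sequence length finite [2–4]. Long sequences have been solved for linear attention [5], for bilinear regression [6], and by replicas for a linear predictor of fixed token dimension [7]. The rigorous replica formula for generalized linear models [8] assumes independent design entries. The universality theorems for structured matrices in [9] require off-diagonal entries of size $n^{-1/2+o(1)}$ in dimension $n$, whereas two attention scores sharing a token have correlation of order $n^{-1/4}$.

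Here we solve this regime with softmax, a full matrix and an arbitrary strictly causal mask. Complete proofs are in the Supplemental Material (SM).

*Model.*—
Fix $\sigma,\rho,\kappa_0>0$. The tokens $X=(x_1,\dots,x_L)$, with $L\le\kappa_0D$, are independent and uniform on the unit sphere of $\mathbb R^D$. A mask is any set $\mathcal E\subset\{(a,t):a<t\}$, and $n=|\mathcal E|$. This includes several causal sequences, sliding windows and cross-attention.

The teacher $W^*$ has iid $\mathcal N(0,1)$ entries. Its scores and attention weights are

$$h_{at}=\sigma x_a^\top W^*x_t,\qquad p_t(a)=\frac{e^{h_{at}}}{\sum_{b:(b,t)\in\mathcal E}e^{h_{bt}}}.$$

As in [10], the attention weights serve as the next-token distribution. If position $t$ sees $k_t$ keys, we observe $\ell_t=\lfloor\rho k_t\rfloor$ independent draws from $p_t$. The mean $\bar y_t$ of the drawn tokens is the attention output $\sum_ap_t(a)x_a$ plus sampling noise. The posterior is proportional to $e^{-\mathcal H}$, with the cross-entropy Hamiltonian

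$$\mathcal H(W)=\sum_{t:\ell_t>0}\ell_t\Big[\ln\sum_{a:(a,t)\in\mathcal E}e^{\sigma x_a^\top Wx_t}-\sigma\bar y_t^\top Wx_t\Big]+\frac12\|W\|_F^2.$$

*Observables.*—
With $\langle\cdot\rangle$ the posterior average, define

$$\varepsilon_D=D^{-2}\,\mathbb E\|\langle W\rangle-W^*\|_F^2,\qquad I_D=I(W^*;\text{labels}\mid X).$$

By the chain rule, the free energy $I_D$ is the cumulative excess cross-entropy of the Bayes predictor over the training labels.

The error $\varepsilon_D$ is also a test error. Take a fresh query $x$ and fresh $\mathcal N(0,I/D)$ keys. As their number grows, the relative entropy between the attention of $W^*$ and that of $W$ tends to $\sigma^2|(W-W^*)x|^2/2D$, by the law of large numbers. Averaging this limit gives the Bayes test error $\sigma^2\varepsilon_D/2$. By the Nishimori identity, the Gibbs test error is twice as large.

*Mean-field theory.*—
The theory couples a random matrix to a scalar channel. For $e=(a,t)$, let $\phi_e=\sigma x_a\otimes x_t$. For $d\in[0,\infty)^{\mathcal E}$, set

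$$J(d)=\sum_ed_e\phi_e\phi_e^\top,\qquad G(d)=(I+J(d))^{-1},\qquad \chi_e(d)=\mathbb E\,\phi_e^\top G(d)\phi_e.$$

In the scalar channel, $h\sim\mathcal N(0,\sigma^2)$ is observed through

$$y\sim\mathrm{Poisson}(\lambda(h)),\quad \lambda(h)=\rho e^{h-\sigma^2/2},\qquad u=rh+\sqrt r\,g,$$

where $g$ is an independent standard Gaussian. Write $m(r)=\mathbb E\operatorname{Var}(h\mid y,u)$ and $j(r)=I(h;y\mid u)$. The state equation is

$$m(r_e)=\chi_e(d)=\frac1{\sigma^{-2}+r_e+d_e}\qquad(e\in\mathcal E),\tag{1}$$

and its potential is

$$\Psi(d,r)=-\frac12\mathbb E\ln\det G(d)+\sum_e\Big[j(r_e)-\frac12\ln\Big(1+\frac{d_e}{\sigma^{-2}+r_e}\Big)\Big].\tag{2}$$

**Theorem 1.** *Equation (1) has exactly one nonnegative solution $(d,r)$, and*

$$\rho e^{-\sigma^2}-\sigma^{-2}\le d_e\le\rho.\tag{3}$$

*As $D\to\infty$, uniformly over masks on at most $\kappa_0D$ tokens,*

$$\varepsilon_D=D^{-2}\,\mathbb E\operatorname{tr}G(d)+o(1),\qquad I_D=\Psi(d,r)+o(D^2).$$

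Thus softmax attention has the same Bayes error as linear regression on its scores, where score $e$ is observed with the self-consistent precision $d_e$. No smallness of $\sigma$ or $\rho$ is assumed.

Equation (1) has the form of the adaptive TAP, or expectation-propagation, equations [11]. We prove that they are exact here. The estimator in the proof is a site-dependent version of those in [12]. Its analysis rests on Lemma 2 below and on Gaussian Stein estimates [13]. Its optimality follows by an area argument in the tradition of [14].

*Data load and context length.*—
Take $P$ sequences of length $N=\lfloor\nu D\rfloor$. Each position attends to all earlier positions of its own sequence.

**Theorem 2.** *For fixed $P$ and $\nu>0$, both $\varepsilon_D$ and $I_D/D^2$ converge. The limit $\varepsilon$ of the error satisfies*

$$\lim_{\rho\to\infty}\varepsilon=\begin{cases}(1-P\nu^2/2)_+,&P\ge2,\\ 1-\nu^2/2,&P=1,\ \nu\le1,\\ (2-\nu)_+^2/2,&P=1,\ \nu\ge1.\end{cases}\tag{4}$$

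*The right side is also the limiting Bayes error when the attention outputs are observed exactly. If instead $P\to\infty$ with $\nu$ and $\alpha=\rho P\nu^2/2$ fixed, then $\varepsilon\to1/(1+\sigma^2\alpha)$.*

Equation (4) replaces the threshold $PN=D$ of [1]. Context length now counts quadratically. Within one sequence longer than $D$, an extensive number of scores are redundant, but two sequences already attain the counting bound. The last statement recovers the ridge shrinkage of [1] as the limit of many sequences.

*Test-error scaling law.*—
For a rectangular mask, the state equation becomes scalar. This solves a model in which each label is the next input.

Let the vocabulary size be $V=\lfloor\kappa D\rfloor$, with independent spherical output embeddings $x_1,\dots,x_V$ and input embeddings $x_{V+1},\dots,x_{2V}$. Starting from a fixed word, the teacher writes $T=\lfloor\alpha D^2\rfloor$ words with transition probabilities

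$$\Pi_{ia}\propto\exp(\sigma x_a^\top W^*x_{V+i}).$$

Define $\varepsilon_D$ and $I_D$ with this single text as the data. Let $a_1,a_2$ be independent samples from the Marchenko–Pastur limit of the spectrum of $\sum_{a\le V}x_ax_a^\top$.

**Theorem 3.** *Fix $\kappa,\alpha>0$ and put $\rho=\alpha/\kappa^2$. The equations*

$$\varepsilon=\mathbb E\frac1{1+\sigma^2d\,a_1a_2},\qquad m(r)=\frac1{\sigma^{-2}+r+d}=\frac{1-\varepsilon}{\kappa^2d}\tag{5}$$

*have one solution with $d>0$ and $r\ge0$. We have $\varepsilon_D\to\varepsilon$ and*

$$\frac{I_D}{D^2}\to\frac12\mathbb E\ln(1+\sigma^2d\,a_1a_2)+\kappa^2\Big[j(r)-\frac12\ln\Big(1+\frac d{\sigma^{-2}+r}\Big)\Big].$$

*As $\alpha\to\infty$, the excess error $\varepsilon-(1-\kappa^2)_+$ is of order $\alpha^{-1}$ for $\kappa\ne1$, and of order $\alpha^{-1/2}\ln\alpha$ for $\kappa=1$.*

*Concluding remarks.*—
At extensive context length, the reuse of tokens enters the learning curve only through the Gram matrix $J$, and the softmax enters only through a scalar Poisson channel. Our results concern Bayes-optimal learning of one head with a Gaussian teacher and fixed embeddings. Gaussian output noise, zero-temperature training and joint learning of a value matrix are not treated.

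---

## Supplemental Material

Fix a sequence of masks. Constants may depend on the fixed parameters, but not on $D$ or the mask. Let $w=\operatorname{vec}W^*$, and let $\Phi$ have rows $\phi_e$. Then $h=\Phi w$, $|\phi_e|=\sigma$ and $\|\Phi\|\le\sigma\|X\|^2$. We write $\mathbb E$ for the full expectation and $\mathsf E$ for the expectation given $X$.

We use the following standard facts.

* For independent standard Gaussian vectors $\xi,\xi'$ and $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$ [13],
$$\operatorname{Cov}(F,F')=\int_0^1\mathsf E\,\nabla F(\xi)\cdot\nabla F'(\xi_t)\,dt,\qquad \mathsf E(F-\mathsf EF)^4\le C\,\mathsf E|\nabla F|^4.\tag{S1}$$
* A density proportional to $e^{-H}$, with $\nabla^2H\succ0$, has covariance at most the mean of $(\nabla^2H)^{-1}$ [15].
* Under an additional observation $sw+\sqrt s\,g$, the mutual information and posterior covariance satisfy $\partial_sI=\frac12\mathbb E\operatorname{tr}\mathrm{Cov}$ and $\partial_s\mathbb E\operatorname{tr}\mathrm{Cov}=-\mathbb E\operatorname{tr}\mathrm{Cov}^2$ [16].

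We first solve a **Poisson model**. Given $w$ and $X$, the counts $y_e\sim\mathrm{Poisson}(\lambda(h_e))$ are independent. They are revealed on a random set $S$, which contains each site independently with probability $\theta\in(0,1]$. We also observe $\omega=sw+\sqrt s\,g$, with $s\ge0$.

For this model, $G(d)$ means $((1+s)I+J(d))^{-1}$, the function $m$ refers to a count revealed with probability $\theta$, and $j$ is replaced by $\theta j$ in (2). The main text has $\theta=1$ and $s=0$. Throughout, $c=1/(\sigma^{-2}+r)$.

### A. The state equation

Define $\delta(r)=1/m(r)-1/c$ and $R_e(d)=1/\chi_e(d)-d_e-\sigma^{-2}$. Equation (1) reads $r=R(d)$, $d=\delta(r)$.

Let $v$ be the scalar posterior variance. Log-concavity gives $v\le c$, strictly when the count is revealed. Hence $\delta>0$ and $m^2\le\mathbb Ev^2<cm$. Since $m'=-\mathbb Ev^2$, we get $\delta'=\mathbb Ev^2/m^2-1\ge0$ and

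$$r\delta'=(c^{-1}-\sigma^{-2})\frac{\mathbb Ev^2}{m^2}-r<\frac1m-\sigma^{-2}-r=\delta.\tag{S2}$$

The count has mean Fisher information $\theta\rho$, so the van Trees inequality gives $\delta\le\theta\rho$.

For $\theta=1$, estimate $\ln\lambda$ by $\ln(y+1)$. Apply $(\ln x)^2\le x-2+1/x$ to $x=(y+1)/\lambda$, whose conditional moments are $\mathbb E[x\mid h]=1+1/\lambda$ and $\mathbb E[x^{-1}\mid h]\le1$. This gives $m(0)\le\mathbb E\lambda^{-1}=e^{\sigma^2}/\rho$, and (3) follows.

For fixed $X$,

$$\frac1{\phi_e^\top G\phi_e}=\min_{\phi_e\cdot q=1}\Big[(1+s)|q|^2+\sum_{e'}d_{e'}(\phi_{e'}\cdot q)^2\Big].$$

This is concave and nondecreasing in $d$, with slope one in $d_e$. Its harmonic mean over $X$ is therefore concave and nondecreasing, with slope at least one in $d_e$. Thus $R_e$ is concave and nondecreasing, and $R_e(0)=s/\sigma^2$. In particular, $d\cdot\nabla R_e\le R_e$. Taking $q=\phi_e/\sigma^2$ bounds $R_e$ by a constant on $[0,\rho]^n$.

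The map $\delta\circ R$ preserves $[\delta(0),\rho]^n$, and every solution lies in this box. In the variables $\ln d_e$, its Jacobian is nonnegative, with row sums at most $R_e\delta'(R_e)/\delta(R_e)$. By (S2) and compactness, these sums are bounded by a constant less than one. The map is therefore a contraction in the maximum norm, uniformly in $D$. This is a quantitative form of the uniqueness argument in [17].

The fixed point is differentiable in $(\theta,s)$ by the implicit function theorem. Since $0\le\partial_sR_e\le1/\chi_e$, the function $D^{-2}\mathbb E\operatorname{tr}G$ at the fixed point is uniformly Lipschitz in $s\in[0,1]$ when $\theta=1$.

Finally, $\theta j'=(m-c)/2$, so (1) is the stationarity condition of $\Psi$. Its stationary value $\Psi_*(\theta,s)$ satisfies

$$\partial_\theta\Psi_*=\sum_ej(r_e),\qquad \partial_s\Psi_*=\tfrac12\mathbb E\operatorname{tr}G,\qquad \Psi_*(0^+,0)=0.\tag{S3}$$

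### B. Random matrix theory

In Sections B–D we condition on $\|X\|\le C$. For large $C$, this event fails with exponentially small probability, so the conditioning changes our normalized quantities by $o(1)$.

For vectors and matrices, put $\|B\|_D^2=D^{-2}\mathbb E\|B\|_F^2$, and write $B\approx B'$ if $\|B-B'\|_D\to0$. *Bounded* means that the operator norm is at most a constant. A bounded $n\times n$ matrix $M$ is *diffuse* if $M\circ M\approx0$, where $\circ$ is the entrywise product. By Cauchy–Schwarz, $\Gamma\circ M\approx0$ then holds for every bounded $\Gamma$. In particular, $\operatorname{diag}M\approx0$.

Let $\mathcal A$ consist of the bounded $X$-measurable sequences that can be approximated arbitrarily well, in $\limsup\|\cdot\|_D$, by polynomials in $\Phi\Phi^\top$ and bounded nonrandom diagonal matrices. It is an algebra closed under transposition. By polynomial approximation, it contains $\Phi G(d)\Phi^\top$ and $\Phi G(d)G(d')\Phi^\top$ for bounded nonrandom $d,d'\ge0$.

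**Lemma 1.** *Every $A\in\mathcal A$ is $\Delta+M$, where $\Delta=\mathbb E\operatorname{diag}A$ and $M\in\mathcal A$ is diffuse.*

*Proof.* Let $B$ be one of the polynomials. Distinct sites $e,e'$ are distinct unordered pairs, so some token belongs to exactly one of them. Reversing its sign reverses $B_{ee'}$. Hence $\mathbb EB$ is diagonal.

Every entry of $B$ is a $C$-Lipschitz function of $X$ in Frobenius norm on $\{\|X\|\le C\}$. Extend it to the whole product of spheres. Concentration there and a union bound show that the largest entry of $B^\circ=B-\mathbb EB$ tends to zero in probability.

For $M=A-\mathbb E\operatorname{diag}A$, sum the inequality
$$M_{ee'}^4\le2M_{ee'}^2(B^\circ_{ee'})^2+2\|M\|^2(M-B^\circ)_{ee'}^2$$
over $e,e'$. Let $D\to\infty$, and then let $B$ approach $A$. ∎

Let $\xi$ be a standard Gaussian vector independent of $X$. A bounded diagonal matrix $U(X,\xi)$ is *smooth* if its vector of diagonal entries has bounded Jacobian $\nabla U$ in $\xi$. It is *centered* if $\mathsf EU\approx0$. The next lemma allows arbitrary dependence between such matrices.

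**Lemma 2.** *Let the $M_i$ be diffuse and $X$-measurable, and let the $U_i$ be smooth and centered.*

1. *The alternating word $M_0U_1M_1\cdots U_kM_k$ is diffuse.*
2. *For $k\ge1$ and any smooth $U_{k+1}$, we have $\mathsf E[U_1M_1\cdots U_kM_kU_{k+1}]\approx0$.*

*Proof.* We may assume $\mathsf EU_i=0$ for $i\le k$. Statement 1 is trivial for $k=0$. Suppose it holds for fewer than $k$ diagonal factors.

For $2\le i\le k+1$, write $M_1U_2\cdots M_kU_{k+1}=L_iU_iN_i$. Each $L_i$ is diffuse by induction. Apply the covariance identity (S1) to each entry. The expectation in statement 2 equals

$$\sum_{i=2}^{k+1}\int_0^1\mathsf E[(\Gamma_i\circ L_i)N_i]\,dt,\qquad \Gamma_i=\nabla U_1(\xi_t)\nabla U_i(\xi)^\top.$$

Since $\Gamma_i$ and $N_i$ are bounded, this is $\approx0$.

Now let $B$ be the word in statement 1. We have just shown that $\mathsf EB\approx0$. Write $B=L_iU_iN_i$, with new factors. The prefix $L_i$ is again diffuse, and

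$$|\nabla B_{ee'}|^2\le C\sum_i\big[(L_i\circ L_i)(N_i\circ N_i)\big]_{ee'}.$$

The fourth-moment inequality in (S1), together with $\|N_i\circ N_i\|\le\|N_i\|^2$, gives

$$\mathbb E\sum_{e,e'}(B-\mathsf EB)_{ee'}^4\le C\sum_i\mathbb E\|L_i\circ L_i\|_F^2=o(D^2).\qquad∎$$

### C. Gaussian local fields

Let $\mathcal K$ be a family of bounded $X$-measurable matrices with $n$ rows, such that $KK'^\top\in\mathcal A$ for all $K,K'\in\mathcal K$. A *tower* is a finite list of fields $Z^i\in\mathbb R^n$, each of the form

$$Z^i=K\xi+M\widehat F,\qquad \widehat F_e=F_e-\mathbb EF_e-\sum_{l<i}\mathbb E[\partial_lF_e]\,Z^l_e.$$

Here $K\in\mathcal K$, the matrix $M\in\mathcal A$ is diffuse, and $F_e$ is evaluated at $(Z^1_e,\dots,Z^{i-1}_e)$. The functions $F_e$ are nonrandom, and they and all their derivatives are bounded uniformly in $e$ and $D$. A field has depth zero if $M=0$. Otherwise its depth is one more than the largest depth of the fields it uses.

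We say that local vectors $Z_e$ *have asymptotic laws* $\gamma_e$ if
$$D^{-2}\sum_e\mathbb E\,W_2^2\big(\mathrm{Law}(Z_e\mid X),\gamma_e\big)\to0,$$
where $W_2$ is the Wasserstein distance.

**Lemma 3.** *The local vectors of a tower have nonrandom centered Gaussian asymptotic laws. For every $\widehat F$ built on a tower, $\mathsf E\widehat F\approx0$, $\mathsf E\nabla\widehat F\approx0$, and $\operatorname{Cov}(\widehat F\mid X)$ is $\approx$ its diagonal part.*

*Proof.* We prove the first statement by induction on depth, for all towers at once. Depth zero follows from Lemma 1.

By induction, the matrices $\operatorname{diag}(\partial_lF-\mathbb E\partial_lF)$ used in the tower are smooth and centered, and $\mathsf EZ^i\approx0$. By the chain rule, $\nabla Z^i$ is a finite sum of words $M_1U_1\cdots M_kU_kK$, with $k\ge0$. Hence $\nabla Z^i(\xi)\nabla Z^{i'}(\xi_t)^\top$ is a finite sum of products

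$$M_1U_1\cdots M_kU_k\;A\;U'_lM'_l\cdots U'_1M'_1,\qquad A\in\mathcal A,\tag{S4}$$

where the primed diagonals are evaluated at $\xi_t$.

*Claim.* Each product (S4) is the sum of a nonrandom diagonal matrix and finitely many terms $BU$ or $UB$. Here $B$ is an alternating word and $U$ is smooth, both as functions of $(\xi,\xi')$.

To prove this, split $A=\Delta+M$ by Lemma 1. The term containing $M$ is alternating. The term containing $\Delta$ has the required form if $k=0$ or $l=0$. Otherwise put $\Delta'=\mathbb E[U_k\Delta U'_l]$.

Two copies of a tower, evaluated at $\xi$ and $\xi_t$, form a tower of the same depth over $(\xi,\xi')$. Since $U_k$ and $U'_l$ involve only fields of lower depth, the induction hypothesis shows that $U_k\Delta U'_l-\Delta'$ is centered. This part gives an alternating word. The remaining part is a shorter product (S4), with middle factor $M_k\Delta'M'_l\in\mathcal A$. Iterating proves the claim.

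By Lemma 2, the diagonal of (S4) is therefore $\approx$ its expectation. Define

$$\tau_e^{ii'}=\int_0^1\nabla Z^i_e(\xi)\cdot\nabla Z^{i'}_e(\xi_t)\,dt.$$

Bounded convergence gives $D^{-2}\sum_e\mathbb E|\tau_e-\mathbb E\tau_e|\to0$, and $\mathbb E\tau_e=\mathbb E\operatorname{Cov}(Z_e\mid X)$. Gaussian interpolation and (S1) give the usual Stein bound [13]:

$$\big|\mathsf E\psi(Z_e-\mathsf EZ_e)-\mathbb E\psi(\mathcal N(0,\mathbb E\tau_e))\big|\le C\|\nabla^2\psi\|_\infty\,\mathsf E|\tau_e-\mathbb E\tau_e|.$$

The centered fourth moments are bounded by (S1), so convergence holds in $W_2$ as well. This completes the induction.

For the second statement, $\mathsf E\widehat F\approx0$ follows from the first. Moreover, $\nabla\widehat F=\sum_iU^{(i)}\nabla Z^i$ with centered smooth $U^{(i)}$. Lemma 2 gives $\mathsf E\nabla\widehat F\approx0$.

By (S1), the covariance is an integral of expectations of products (S4), each multiplied by a centered diagonal on both sides. Apply the claim. Terms of type $BU$ vanish by statement 2 of Lemma 2, and terms of type $UB$ vanish by its transpose. The remaining term is diagonal. ∎

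### D. An estimator attaining the state equation

Let $I(\theta,s)$ be the mutual information of the Poisson model, given $X$ and $S$.

**Lemma 4.** *For fixed $s\ge0$ and fixed $\theta\in(0,1)$,*

$$\partial_sI(1,s)\le\partial_s\Psi_*(1,s)+o(D^2),\qquad \partial_\theta I(\theta,0)\le\partial_\theta\Psi_*(\theta,0)+o(D^2).$$

*Proof.* Operations between vectors are entrywise. Start with $d=b=0$ and alternate two steps. The linear step sets $r=R(d)$ and

$$\hat w=G(d)(\Phi^\top b+\omega),\qquad z=c\,\big(\Phi\hat w/\chi(d)-b\big).$$

The scalar step sets $d=\delta(r)$ and $b=\eta/m(r)-z/c$. Here $\eta_e$ is the posterior mean of a variable with prior $\mathcal N(z_e,c_e)$, given $y_e$ if $e\in S$. Both steps use only observed data.

Generate $(1_{e\in S},y_e)$ as an almost everywhere continuous function of $h_e$ and an independent standard Gaussian $\zeta_e$. Put $\xi_0=(w,g)$ and $\xi=(\xi_0,\zeta)$. Let $\mathcal K$ be spanned by the maps taking $\xi$ to $A\Phi G(d)w$, $A\Phi G(d)g$ and $A\zeta$, where $A\in\mathcal A$ and $d\ge0$ is bounded and nonrandom.

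We show that two properties hold after each linear step.

* (a) The field $z$ can be approximated arbitrarily well, in $\limsup\|\cdot\|_D$, by a field of a tower containing $h$ and $\zeta$.
* (b) The vectors $(z_e,h_e-z_e,\zeta_e)$ have asymptotic laws $\mathcal N(0,\operatorname{diag}(\sigma^2-c_e,c_e,1))$.

The law in (b) is that of the scalar channel, with $z=cu$.

*Scalar step.* Assume (a) and (b), and put

$$f=b-dh=\frac{\eta-h}m-\frac{z-h}c.$$

In the scalar channel, $\mathbb E(\eta-h)h=-m$, $\mathbb E(z-h)h=-c$ and $\mathbb E(\eta-h)(z-h)=m$. Thus $f_e$ is orthogonal there to $1,z_e,h_e$, and has variance $1/m(r_e)-1/c_e=d_e$.

Write $f_e=F^0_e(z_e,h_e,\zeta_e)$. This function is uniformly Lipschitz in $z$, since $\partial_z\eta=v/c\in[0,1]$. At $z=0$, the posterior mode lies in $[-c\rho,cy]$, and the mean is within a constant of it. Hence $|F^0_e|\le C(1+|z|+|h|+y)$. Also, $F^0_e$ depends on $e$ only through $c_e$, continuously on a compact interval.

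Fix $\epsilon>0$. Truncation and mollification give smooth bounded functions $F_e$, taken from a finite list, with
$$|F^0_e-F_e|\le q(h,\zeta)+|F^0_e|\,1_{|z|>1/\epsilon},\qquad \mathbb Eq^2\le\epsilon^2.$$
The pair $(h_e,\zeta_e)$ has exactly its scalar law. By (b), replacing $F^0$ by $F$ therefore costs $O(\epsilon)$, both in the scalar channel and in $\limsup\|\cdot\|_D$.

Gaussian integration by parts identifies $\mathbb EF+\mathbb E[\partial_zF]z+\mathbb E[\partial_hF]h$, in the scalar channel, with the projection of $F$ onto the span of $1,z,h$. This projection has norm $O(\epsilon)$. Having fixed $F$, replace $z$ by a sufficiently close tower field. We obtain

$$\limsup\|f-\widehat F-\Delta\zeta\|_D=O(\epsilon),\qquad \Delta=\operatorname{diag}\mathbb E\partial_\zeta F.\tag{S5}$$

Recall that $\mathsf E[\widehat F\xi^\top]=\mathsf E\nabla\widehat F$. By Lemma 3, the field $\widehat F+\Delta\zeta$ is asymptotically centered and uncorrelated with $\xi_0$, and has asymptotically diagonal covariance. Its variances are within $O(\epsilon)$ of $d_e$ on average. Letting $\epsilon\to0$ gives, for all bounded $X$-measurable $A,B$,

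$$\mathbb E|Af+B\xi_0|^2=\mathbb E\operatorname{tr}\big(A\operatorname{diag}(d)A^\top+BB^\top\big)+o(D^2).\tag{S6}$$

At initialization, (S5) and (S6) hold with $f=0$.

*Linear step.* With the updated $c$, we have $1/c=1/\chi-d$. Therefore

$$\hat w-w=G(\Phi^\top f-w+\sqrt s\,g),\qquad z-h=c\,\big(\Phi(\hat w-w)/\chi-f\big).$$

The coefficient of $f$ in $z$ is
$$M=\operatorname{diag}(c/\chi)\,\Phi G\Phi^\top-\operatorname{diag}(c).$$
It is diffuse by Lemma 1 and the definition of $\chi$. Thus (S5) proves (a), and Lemma 3 shows that the local vectors are asymptotically Gaussian.

It remains to identify their covariances. Apply (S6) to arbitrary subsets of rows and polarize. Up to errors that vanish on average over sites, we may compute as though $f$ were independent noise of variance $d$. Then $\hat w-w$ has covariance $G$, cross-covariance $-G$ with $w$, and cross-covariance $G\Phi^\top\operatorname{diag}(d)$ with $f$. It follows that

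$$\mathbb E(z_e-h_e)^2\simeq c_e^2(1/\chi_e-d_e)=c_e,\qquad \mathbb E(z_e-h_e)h_e\simeq-c_e.$$

By (S5) and Lemma 3, the covariance of $z_e$ with $\zeta_e$ is $(M\Delta)_{ee}$, up to an average error $O(\epsilon)$. It vanishes on average because $M$ is diffuse. This proves (b). Equation (S6) also gives
$$\mathbb E|\hat w-w|^2=\mathbb E\operatorname{tr}G(d)+o(D^2).$$

*The two bounds.* By Section A, the iterates $(d,r)$ converge to the fixed point uniformly in $D$. The Bayes error is at most the error of $\hat w$. Letting first $D$ and then the number of steps tend to infinity proves the first bound.

For the second, take $s=0$. Differentiating the law of $S$ gives

$$\partial_\theta I=\sum_eI(w;y_e\mid y_{S\setminus e},S\setminus e,X)\le\frac1{1-\theta}\sum_e\mathbb E\Big[1_{e\notin S}\ln\frac{\Pr(y_e\mid h_e)}{Q_e(y_e\mid z_e)}\Big]$$

for any probability kernels $Q_e$. Indeed, on $\{e\notin S\}$ the field $z_e$ depends only on the other observations, and their conditional law for $y_e$ minimizes log loss.

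Take for $Q_e$ the scalar predictive law, with $z$ clipped to a fixed interval. The logarithm is continuous in $z$ and bounded by $C(1+y^2+h^2+e^h)$. By (b) and uniform integrability, we may evaluate the right side in the scalar channel, with error $o(D^2)$. Removing the clipping gives $\sum_ej(r_e)$. Letting the number of steps grow and using (S3) completes the proof. ∎

### E. Proof of Theorem 1

*The Poisson model.* In the scalar channel, comparison with a Poisson law of mean $\lambda(z)$ gives

$$j(r)\le\mathbb E[\lambda(h)(h-z)-\lambda(h)+\lambda(z)]=\rho(c-1+e^{-c/2})\le\rho c.$$

Each term of $\partial_\theta I$ is at most $j(0)$. Hence all derivatives in Lemma 4 are $O(D^2)$, and its bounds can be integrated by the reverse Fatou lemma.

Put $\gamma(s)=\Psi_*(1,s)-I(1,s)$. Integration in $\theta$ gives $\gamma(0)\ge-o(D^2)$. Integration in $s$ gives
$$\gamma(0)\le\gamma(s)+o(D^2)\le\gamma(s_1)+o(D^2)\qquad(0\le s\le s_1).$$

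We have $I(1,s_1)\ge\frac12D^2\ln(1+s_1)$. Since $d_e\le\rho$ and $c_e\le\sigma^2/(1+s_1)$, we also have

$$\Psi_*(1,s_1)\le\tfrac12D^2\ln(1+s_1)+\frac{3n\rho\sigma^2}{2(1+s_1)}.$$

Letting $s_1\to\infty$ shows that $I(1,s)=\Psi_*(1,s)+o(D^2)$ for every fixed $s\ge0$.

*Restoring the softmax.* For each $t$, draw an infinite iid list from $p_t$. The first $\ell_t$ entries give the softmax counts $Y_e$, which are sufficient for the labels. The first $\ell'_t\sim\mathrm{Poisson}(\sum_a\lambda(h_{at}))$ entries give the independent Poisson counts $y_e$.

We have $\mathbb E\ell'_t=\rho k_t$ and

$$\operatorname{Var}\ell'_t=\rho k_t+\rho^2\sum_{a,b}\mathbb E\big(e^{\sigma^2x_a\cdot x_b}-1\big)=O(D^{3/2}).$$

Therefore $\mathbb E\sum_e|Y_e-y_e|=\sum_t\mathbb E|\ell_t-\ell'_t|=o(D^2)$.

The maximal entropy of an integer variable with mean absolute value at most $x$ is concave in $x$ and vanishes as $x\to0$. Since $n=O(D^2)$, it follows that $H(Y-y)=o(D^2)$. Either count vector is determined by the other and their difference. Their mutual informations with $w$, including the side observation $\omega$, thus differ by $o(D^2)$.

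The softmax information $\tilde I(s)$ consequently satisfies
$$\tilde I(s)=\Psi_*(1,s)+o(D^2).$$
At $s=0$, this is the formula for $I_D$.

*The Bayes error.* The softmax likelihood is log-concave, so the posterior covariance is at most $I$. Hence $-D^2/2\le\tilde I''\le0$, and

$$\varepsilon_D=\frac{2[\tilde I(s)-\tilde I(0)]}{sD^2}+O(s).$$

Insert the formula for $\tilde I$, and use (S3) and the Lipschitz bound of Section A. Letting $D\to\infty$ and then $s\to0$ gives the formula for $\varepsilon_D$. The sequence of masks was arbitrary, so the errors are uniform. ∎

### F. Proof of Theorem 2

*Existence of the limits.* Cut the sequences into a fixed number of blocks, and put $S_i=\sum_{a\in\text{block }i}x_ax_a^\top$. Normalized traces of words in these independent Wishart-type matrices have deterministic limits. The limits are the same for spherical, real Gaussian and complex Gaussian tokens of covariance $I/D$ [18].

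Suppose $d$ is constant on pairs of distinct blocks and zero within blocks. Then
$$J(d)=\sigma^2\sum_{i<l}d_{il}\,S_i\otimes S_l.$$
Traces of tensor products factorize. Hence the normalized trace and log-determinant of $G(d)$ converge, as do the averages of $\chi_e(d)$ over pairs of distinct blocks. By exchangeability, $\chi_e(d)$ is constant on each such pair.

For general bounded $d,d'\ge0$, the resolvent identity gives $\|G(d)-G(d')\|_F\le\|\Phi\|^2|d-d'|$. Regard vectors on the mask as step functions on $P$ triangles, and approximate them by block functions. If $d$ converges in $L^2$, then so do $\chi(d)$, $R(d)$ and $\delta(R(d))$. The normalized trace and log-determinant converge as well.

Thus every iterate of the contraction, started at zero, has a limit. Uniform contraction gives a limit for its fixed point, and hence for $\varepsilon_D$ and $I_D/D^2$.

The same argument shows that $J(\mathbf 1)$ has a compactly supported limiting spectral law $\mu$. By (3) and monotonicity of the resolvent,

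$$\lim_{\rho\to\infty}\varepsilon=\mu(\{0\}),\qquad 1-\mu(\{0\})=\lim_{b\to\infty}\frac{\int\ln(1+bx)\,d\mu(x)}{\ln b}.\tag{S7}$$

*Lower bound in (4).* We always have $\operatorname{rank}\Phi\le PN^2/2$. For $P=1$, every key after the first $D$ is almost surely a linear combination of those $D$ keys. Hence

$$\limsup D^{-2}\operatorname{rank}\Phi\le\int_0^{\min(1,\nu)}\min(1,\nu-a)\,da.\tag{S8}$$

These bounds show that $\mu(\{0\})$ is at least the right side of (4).

*Upper bound in (4).* We must also exclude an extensive number of eigenvalues tending to zero. Take blocks of size $D/k$, along multiples $D$ of a fixed $k$, and discard incomplete blocks. Let $T_i$ be the sum of the $S_l$ that follow block $i$ in its sequence. Then
$$J(\mathbf 1)\succeq\sigma^2\sum_iS_i\otimes T_i.$$

By factorization of traces, the limiting law of the right side is unchanged if its first factors are replaced by $Z_iZ_i^*$. Here the $Z_i$ are independent $D\times(D/k)$ complex Gaussian matrices, independent of the $T_i$.

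Split the $D$ rows into $k$ equal *bins*. Assign each block to at most one bin, so that no bin receives two blocks of the same sequence. Define $\bar Z_i$ as follows. In the rows of the bin of $i$, average the corresponding square submatrices of all $Z_l$ assigned to that bin. Set all other entries to zero, and put $\bar Z_i=0$ for unassigned blocks.

The map $Z\mapsto\bar Z$ is a complex orthogonal projection. Therefore $\bar Z+e^{\mathrm i\varphi}(Z-\bar Z)$ has the law of $Z$ for every real $\varphi$.

By Cauchy–Binet, $\det(I+b\sum_iZ_iZ_i^*\otimes T_i)$ is a sum of squared moduli of polynomials in $Z$. Its logarithm is thus plurisubharmonic. Averaging over $\varphi$ gives

$$\mathbb E\ln\det\Big(I+b\sum_iZ_iZ_i^*\otimes T_i\Big)\ge\mathbb E\ln\det\Big(I+b\sum_i\bar Z_i\bar Z_i^*\otimes T_i\Big).$$

The sum on the right is block diagonal over bins. The summand of a nonempty bin $\beta$ is a square Wishart matrix tensored with $\sum_{i\in\beta}T_i$.

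Give block $i$ the *weight* equal to the number of tokens in $T_i$ divided by $D$. Let $\Lambda_\beta$ be the total weight in bin $\beta$. The $T_i$ in one bin use disjoint tokens, so their sum has a Marchenko–Pastur limit with mass $\min(1,\Lambda_\beta)$ off zero. The square Wishart limit has no atom at zero. By (S7),

$$1-\mu(\{0\})\ge\frac1k\sum_\beta\min(1,\Lambda_\beta).\tag{S9}$$

For $P=1$, put the heaviest blocks in separate bins. As $k\to\infty$, (S9) matches (S8).

For $P\ge2$, let $\nu_c=\sqrt{2/P}\le1$. We use a theorem of Wang and Wang [19]: if a law has a nonincreasing density on $[0,b]$ and mean at least $b/P$, then $P$ variables with that law can be coupled to have constant sum.

Consider the law of $(\nu_c-U)_+$, with $U$ uniform on $[0,1]$. Its mean is $1/P\ge\nu_c/P$. Spread its atom at zero over a short interval, apply the theorem, and take a weak limit. This gives variables $q_1,\dots,q_P$ with that law and sum one.

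For $\nu\le\nu_c$, the variables $q'_l=(q_l-\nu_c+\nu)_+$ have the law of $(\nu-U)_+$. Their sum is at most one and has mean $P\nu^2/2$.

Draw an independent copy of $(q'_1,\dots,q'_P)$ for each bin. Pad each sequence with empty blocks until it has $k$ blocks. Assign the blocks of sequence $l$ to the bins so that their weights have the same order as the sampled values of $q'_l$. By the Glivenko–Cantelli theorem, the average difference between weights and sampled values tends to zero. The right side of (S9) therefore tends to $P\nu^2/2$.

For $\nu>\nu_c$, use the monotonicity of $J(\mathbf 1)$ in the sequence length. This proves (4).

*Exact outputs.* The mean of the sufficient statistic determines a distribution within a finite exponential family. Thus the exact output determines $p_t$, and labels can be simulated from it for any $\rho$. The noiseless error is consequently at most $\varepsilon_D$ for every $\rho$. The outputs depend on $w$ only through $\Phi w$, so this error is at least $1-D^{-2}\mathbb E\operatorname{rank}\Phi$. Both bounds give (4).

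*Many sequences.* The best linear estimator of $h$ from $y$ gives
$$\frac{\rho}{1+\rho(e^{\sigma^2}-1-\sigma^2)}\le\delta(0)\le d_e\le\rho.$$
Hence $d_e/\rho\to1$ uniformly as $\rho\to0$.

The matrix $\rho J(\mathbf 1)$ is a sum of $P$ iid matrices whose expectations are multiples of the identity. Its limiting spectral law has mean $\sigma^2\alpha$ and variance $O(P\rho^2)=O(1/P)$. Theorem 1 now gives $\varepsilon\to1/(1+\sigma^2\alpha)$. ∎

### G. Proof of Theorem 3

*The rectangular mask.* Apply Theorem 1 to $\mathcal E=\{(a,V+i):a,i\le V\}$. By symmetry and uniqueness, $d_e$ and $r_e$ are constant. The matrix $J(\mathbf 1)$ is $\sigma^2$ times the tensor product of two Wishart-type matrices, and
$$V^2d\,\chi_e=\mathbb E\operatorname{tr}(I-G).$$
The scalar maps $\delta\circ R$ therefore converge pointwise. They are uniform contractions in $\ln d$, so their fixed points converge to the unique solution of (5). The formula for the information follows from (2).

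*Coupling to the text.* For each word $i$, prepare an infinite iid list of successors. The rectangular model reads the first $\lfloor\rho V\rfloor$ entries. The text reads the first $N_i$, where $N_i$ is the number of departures from $i$.

Transition counts are sufficient, and the likelihood of the text is log-concave. The entropy and differentiation arguments of Section E thus apply once we show

$$\sum_i\mathbb E|N_i-T/V|=o(D^2).\tag{S10}$$

Put $B_{ia}=e^{h_{a,V+i}-\sigma^2/2}-1$. In $\mathbb E\operatorname{tr}(BB^\top)^2$, all terms are bounded, and all but $O(V^3)$ involve four distinct scores. Their correlations given $X$ tend to zero in probability, so those terms tend to zero. Hence $\|B\|=o(V)$ in probability.

Let $q=\mathbf 1+B\mathbf 1/V$, so that $\Pi=\operatorname{diag}(q)^{-1}(\mathbf 1\mathbf 1^\top+B)/V$. We have $|q-\mathbf 1|=o(\sqrt V)$. Jensen's inequality gives
$$\ln q_i\ge V^{-1}\sum_ah_{a,V+i}-\sigma^2/2.$$
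These averages are conditionally Gaussian with variance $O(1/V)$ in probability. Thus $\min_iq_i$ stays bounded away from zero with high probability. It follows that $\|\Pi-\mathbf 1\mathbf 1^\top/V\|\to0$ in probability.

Consider the row vectors $\pi=(N_i/T)_i$ and $\pi_0=\mathbf 1^\top/V$. Up to a bounded endpoint term, $T(\pi-\pi\Pi)$ is a sum of $T$ bounded martingale differences. Hence $\mathbb E|\pi-\pi\Pi|^2=O(1/T)$. Moreover,

$$|\pi-\pi_0|\le|\pi-\pi\Pi|+\|\Pi-\mathbf 1\pi_0\|\,\big(|\pi-\pi_0|+V^{-1/2}\big).$$

Therefore $|\pi-\pi_0|=o(V^{-1/2})$ in probability. The $\ell^1$ distance tends to zero and is at most two, which proves (S10).

*Scaling.* By (3), $d$ is of order $\alpha$ for large $\alpha$. The product $a_1a_2$ vanishes with probability $(1-\kappa^2)_+$. For $\kappa\ne1$, it is otherwise bounded away from zero and infinity, which gives the rate $\alpha^{-1}$.

For $\kappa=1$, each factor has density of order $a^{-1/2}$ near zero. Substituting $a_1=x^2$ and $a_2=y^2$ shows that $\varepsilon$ is of the order of

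$$\int_0^1\!\!\int_0^1\frac{dx\,dy}{1+\alpha x^2y^2}\asymp\frac{\ln\alpha}{\sqrt\alpha}.\qquad∎$$
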